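# The Value of a Search Horizon: Tight Bounds for Real-Time Search on Supercritical Karp–Pearl Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study real-time search with horizon $k$ on the Karp–Pearl tree. Each node has $b$ children, and each edge costs zero with probability $p$ and one otherwise. We fix $b$ and $p<1$ with $m=bp>1$, and let $k$ grow. The regret of an agent is its long-run cost per level, where a backward move costs one.

We show that minimin and RTA\*, with ties broken independently of the costs, have regret at least $\exp(-O(k))$. Breaking ties toward the move most likely to begin an infinite zero-cost path still leaves regret at least $\exp(-O(k^2))$. We then give a tie-breaking rule, based on two backed-up numbers, whose regret is $\exp(-\Omega(m^k/k))$. Finally, we prove that this is optimal up to the constant in the exponent, even among agents that backtrack and have unlimited computation. Thus the horizon needed for regret $\varepsilon$ is $\log_m\ln(1/\varepsilon)+\log_m\ln\ln(1/\varepsilon)+O(1)$, whereas ordinary minimin needs $\Omega(\ln(1/\varepsilon))$.

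## 1 Introduction

A real-time agent must commit to a move after seeing only a bounded part of the problem space. Korf [1] proposed minimin lookahead for this purpose, and proved that RTA\* is locally optimal on trees: it always moves toward a best frontier node. He also used the random tree of Karp and Pearl [2] to explain why alpha pruning can reach deeper as the branching factor grows. For fixed $p$, increasing $b$ leads into the regime $bp>1$, where optimal paths can be found in polynomial expected time [2, 3, 4].

Our goal is to determine how much better than minimin any agent can do in this regime with the same horizon. Other decision rules have been studied by Mutchler [5], Hansson and Mayer [6], Pemberton and Korf [7], and Mitchell et al. [8]. These works treat frontier values as uncertain evidence, but do not determine the best long-run cost for a given horizon.

The closest mathematical result we know is due to Bérard and Gouéré [9, Section 7]. On the binary tree with $p>1/2$, keeping the $N$ best nodes of each level loses $\exp(-\Theta(N))$ per level. This gives no real-time algorithm, because the retained nodes need not have a common ancestor within the horizon. In the other direction, a lower bound of $\exp(-O(b^k))$ is immediate, since all the edges newly visible below the agent may cost one. We know of no earlier rule whose regret has been proved to decrease faster than exponentially in $k$. We show that the optimal regret is $\exp(-\Theta((bp)^k/k))$.

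## 2 Real-Time Search on a Random Tree

Fix $b\ge2$ and $p<1$ with $m=bp>1$. The edges of the infinite $b$-ary tree are independently *free*, of cost zero, with probability $p$. The other edges cost one. The depth of an edge is the depth of its lower end.

Write $T_y$ for the subtree rooted at $y$. Let $N_j(y)$ be the number of nodes $j$ levels below $y$ that are joined to $y$ by free edges, with $N_0(y)=1$. Positive constants $c,C$ depend only on $b$ and $p$ and may change between occurrences. Throughout, $k$ is sufficiently large in terms of $b$ and $p$.

An *agent with horizon $k$* starts at the root. At each move it either goes to a child and pays the cost of that edge, or goes to its parent and pays one. It may use every edge down to $k$ levels below the greatest depth it has reached. Its computation, memory and private randomness are unrestricted.

Let $\mathrm{cost}(n)$ be the amount paid until it first reaches depth $n$. Its *regret* is
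$$\limsup_{n\to\infty} E[\mathrm{cost}(n)]/n.$$
All our lower bounds also hold for the lower limit. The cheapest path to depth $n$ has bounded expected cost [10, Theorem 4], so the regret is entirely the price of the agent's decisions.

In the lower bounds we condition on the agent's private randomness. We may assume that it reaches every depth, since otherwise its cost is infinite. Let $x_t$ be the first node it reaches at depth $t$. This node is determined by the edges of depth at most $t+k-1$.

Call step $t$ *clean* if the move made on first reaching $x_t$ goes down a free edge. Every unclean step costs one. We use two simple consequences.

- If $N_k(x_t)=0$, then some step in $[t,t+k)$ is unclean.
- If every sufficiently late window of $w$ steps contains an unclean step with probability at least $\pi$, then the regret is at least $\pi/w$.

### 2.1 Size of the Free Subtrees

An agent can steer toward nodes with unusually many free descendants. The first lemma shows that, averaged along a path, this gains only a constant factor. We will need it when the edge probabilities vary with depth.

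**Lemma 1.** *Let $m_0=(1+m)/2$. Suppose the edges are independent, and those of depth $d$ are free with probability $p_d\ge m_0/b$. Put*
$$W(y)=\sup_{j\ge0}\frac{N_j(y)}{E\,N_j(y)}.$$
*There is a constant $\Lambda$, depending only on $b$ and $p$, with the following property. Given any $b^k$ nodes, with probability at least $3/4$ every downward path $y_0,\dots,y_{k-1}$ that starts at one of them satisfies $\sum_iW(y_i)\le\Lambda k$.*

**Proof:** Fix $y$, and put $e_j=E\,N_j(y)\ge m_0^j$ and $w_j=N_j(y)/e_j$. Given the earlier generations, $N_{j+1}(y)$ is binomial with mean $e_{j+1}w_j$. Hence, for $0\le\lambda\le1$, the conditional expectation of $e^{\lambda w_{j+1}}$ is at most $\exp((\lambda+\lambda^2/e_{j+1})w_j)$.

Take $a=\min(1/2,(m_0-1)/4)$ and $\lambda_j=a(1+m_0^{-j})$. Then $\lambda_{j+1}+\lambda_{j+1}^2/e_{j+1}\le\lambda_j$, so $e^{\lambda_jw_j}$ is a supermartingale. The maximal inequality gives $P(W(y)>x)\le e^{2a-ax}$. In particular, $E\,e^{aW(y)/2}\le C$.

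Now fix a path $y_0,\dots,y_k$. For every node $y$,
$$W(y)\le1+\frac1{m_0}\sum_{v\text{ a child of }y}W(v).$$
Summing along the path and rearranging gives
$$\sum_{i<k}W(y_i)\le\frac{m_0k+U}{m_0-1},$$
where $U$ is the sum of $W$ over $y_k$ and the off-path children of $y_0,\dots,y_{k-1}$. This sum has at most $bk$ terms, and they are independent because their subtrees are disjoint. Therefore
$$P(U>xk)\le C^{bk}e^{-axk/2},$$
which is at most $b^{-2k}/4$ for a large constant $x$. A union bound over the $b^{2k}$ paths finishes the proof. ∎

## 3 Minimin and RTA\*

Suppose an agent has just reached $x_t$, and $N_k(x_t)\ge1$. A locally optimal agent must move to a child that begins a free path of length $k$. Usually there are several such children, and we consider two ways of choosing among them. Both use an ordering of each node's children that is fixed in advance, possibly at random, independently of the costs.

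An *ordered* agent takes the first such child. This includes minimin with alpha pruning, and RTA\*, with fixed or uniformly random tie-breaking.

A *counting* agent takes such a child $v$ with the largest $N_{k-1}(v)$, using the ordering for any remaining ties. Let $q$ be the probability that the free subtree of a node is finite. The move to $v$ begins an infinite free path with conditional probability $1-q^{N_{k-1}(v)}$, so the counting agent maximizes this probability at every such move.

We place no restriction on either kind of agent in other situations. In particular, it may backtrack when it sees no free path.

The subtree below $x_t$ is not distributed as a fresh random tree, because the agent selected it. The next lemma handles this difficulty. Let $G_t$ be the event that all steps in $[t-k,t+k)$ are clean.

**Lemma 2.** *Let $t\ge k$, and let $\mathcal Y,\mathcal Y'$ be sets of trees, each defined by finitely many levels. Suppose that, for all $T\in\mathcal Y$, $T'\in\mathcal Y'$ and $j<k$, either*

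- *the agent is ordered and $N_j(T')\ge1$, or*
- *the agent is counting and $N_j(T')\ge N_j(T)$.*

*Then*
$$P(T_{x_t}\in\mathcal Y')\ge P(\mathcal Y')\,P(G_t,\ T_{x_t}\in\mathcal Y),$$
*where $P(\mathcal Y')$ refers to a fresh random tree.*

**Proof:** Consider an outcome in which $G_t$ holds, $x_t=z$ and $T_z\in\mathcal Y$. At each step $s\in[t-k,t)$, the agent's own next $k$ moves form a free path. Its choice at step $s$ is therefore dictated by its rule.

Replace $T_z$ by any $T'\in\mathcal Y'$. Nothing changes before the agent reaches $x_{t-k}$. At each of the next $k$ steps, the child toward $z$ still begins a free path of length $k$, and in the counting case its count has not decreased. The subtrees of the other children are unchanged. Thus the agent makes the same moves, and again $x_t=z$.

Let $O_z$ be the event that the edges outside $T_z$ agree with some outcome of the kind considered. It is independent of $T_z$, so
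$$P(x_t=z,\ T_z\in\mathcal Y')\ge P(O_z)P(\mathcal Y')\ge P(G_t,\ x_t=z,\ T_z\in\mathcal Y)\,P(\mathcal Y').$$
Summing over $z$ gives the result. ∎

### 3.1 Regret of Minimin

How often does an ordered agent enter a free subtree that ends just beyond its horizon? Put $\mu=bp(1-p+pq)^{b-1}$, which lies in $(0,1)$. It is classical that $(q-P(N_j=0))/\mu^j$ tends to a positive finite limit [11, Section I.11]. Hence a fresh tree satisfies $N_{k-1}\ge1$ and $N_k=0$ with probability at least $c\mu^k$.

**Theorem 1.** *For fixed $b$ and $p<1$ with $bp>1$, and all large $k$, every ordered agent has regret at least $c\mu^k$.*

**Proof:** Let $H_t$ be the event that $N_{k-1}(x_t)\ge1$ and $N_k(x_t)=0$. Lemma 2, with $\mathcal Y$ the set of all trees, gives $P(H_t)\ge c\mu^kP(G_t)$.

Charge each occurrence of $H_t$ to the first unclean step at or after $t$, which lies in $[t,t+k)$. No step is charged twice. Indeed, suppose $t<t'$ and all steps in $[t,t')$ are clean. Then $H_{t'}$ implies $N_k(x_t)\ge1$, which excludes $H_t$.

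Each unclean step violates at most $2k$ of the events $G_t$. Summing over $k\le t<n$, we obtain
$$E[\mathrm{cost}(n+k)]\ge c\mu^k\bigl(n-k-2k\,E[\mathrm{cost}(n+k)]\bigr).$$
Since $k\mu^k$ is bounded, the theorem follows. ∎

### 3.2 Regret of Counting

A counting agent normally sees about $m^k$ free frontier nodes, so one might expect its regret to be doubly exponentially small. It is not. At a nearly balanced fork the agent keeps only about $1/b$ of these nodes, while the next level multiplies their number by only $m<b$. A sequence of $O(k)$ such forks exhausts the frontier, and each fork can be built with probability $e^{-O(k)}$.

**Theorem 2.** *For fixed $b$ and $p<1$ with $bp>1$, and all large $k$, every counting agent has regret at least $\exp(-Ck^2)$.*

**Proof:** We construct a set of traps, and then use Lemma 2 to show that the agent enters them.

*Constants.* Fix $\rho$ with $m/b<\rho<1$. Then $(b-1)\sum_{l\ge1}(\rho/m)^l>1$, so we can fix an integer $h$ and $\eta\in(0,1/2)$ with
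$$(1-\eta)(b-1)\sum_{l=1}^h(\rho/m)^l>1+\eta.\tag{1}$$

For every $K\ge m$ there is a $j_0$ such that the event
$$(1-\eta)xm^j\le N_j\le(1+\eta)xm^j\quad\text{for all }j\ge j_0\tag{2}$$
has probability bounded away from zero, uniformly for $x\in[1,K]$. To see this, take $j_0$ large. Since $b>m$, the value $N_{j_0}=\lceil xm^{j_0}\rceil$ is possible, and only finitely many such values occur. Given this value, the later increments of the martingale $N_j/m^j$ have total variance $O(Km^{-j_0})$. Kolmogorov's inequality then gives (2) with probability at least $1/2$.

In particular, there is a $\delta>0$ such that, with positive probability,
$$\delta\le N_j/m^j\le1/\delta\quad\text{for all }j\ge0.\tag{3}$$
Choose $r$ with $(b^r-1)\delta\ge2\Lambda m^r$. Then choose $K\ge m$ with $(1-\eta)K/m>b^r/\delta$.

*Side branches.* Put $a_l=K\rho^l$, and let $n$ be the largest integer with $a_nm^k\ge k$. Thus $n=O(k)$. Call a tree *$l$-regular* if
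$$(1-\eta)a_lm^j\le N_j\le(1+\eta)a_lm^j\qquad\text{for }k-h-r-2\le j\le k-1.$$

For $l<n+h$, a fresh tree is $l$-regular with probability at least $e^{-Ck}$. Indeed, let $L\ge0$ be the least integer with $a_lm^L\ge1$. Require $N_1=\dots=N_L=1$, and require (2), with $x=a_lm^L$, below the resulting node at depth $L$. Since $a_lm^k\ge\rho^hk$, the difference $k-L$ tends to infinity uniformly in $l$. So (2) covers the required range of $j$.

*The trap.* Consider trees of the following form.

- All edges in the first $r$ levels are free.
- One node at depth $r$ is designated $y_0$, and the subtrees of all the others satisfy (3).
- A designated path $y_0,\dots,y_{n+h}$ descends from $y_0$. For $l<n+h$, all edges from $y_l$ to its children are free, and its $b-1$ off-path children have $l$-regular subtrees.
- The node $y_{n+h}$ has no free edge to a child.

These requirements concern disjoint sets of edges, so they hold with probability at least $e^{-Ck^2}$.

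A counting agent starting at the root of such a tree goes to $y_0$. At each of its first $r$ steps, the horizon lies $j$ levels below $y_0$ for some $j\in[k-r,k-1]$. The child toward $y_0$ has count at least $(1-\eta)Km^{j-1}$, while every other child has count at most $b^rm^j/\delta$.

The agent then follows the designated path to $y_n$. At $y_i$, with $i<n$, each off-path child has count at most $(1+\eta)a_im^{k-1}$. The count of $y_{i+1}$ is at least
$$(1-\eta)(b-1)\sum_{l=1}^ha_{i+l}\,m^{k-1-l},$$
which is larger by (1). On its arrival, $N_{k-1}(y_n)\le Ca_nm^k\le Ck$.

These conclusions depend only on edges of depth less than $r+n+k$. Let $\mathcal Y'$ be the set of trees that agree on those edges with some tree of the above form, and that also have $N_k(y_n)=0$. The last requirement concerns at most $Ck$ further edges, so $P(\mathcal Y')\ge e^{-Ck^2}$. If $T_{x_s}\in\mathcal Y'$, an unclean step occurs in $[s,s+Ck)$.

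*Entering the trap.* Let $\mathcal Y$ be the set of trees with $N_j\le2\Lambda m^j$ for all $j<k$. A tree in $\mathcal Y'$ has $N_j=b^j$ for $j\le r$, and
$$N_j\ge(b^r-1)\delta m^{j-r}\ge2\Lambda m^j\qquad\text{for }r<j<k.$$
Thus Lemma 2 applies to $\mathcal Y$ and $\mathcal Y'$.

Fix $t\ge k$, and suppose that all steps in $[t-k,t+2k)$ are clean with probability at least $1/2$. Condition on the edges of depth at most $t$, which determine $x_{t-k}$. Apply Lemma 1 to the $b^k$ descendants of $x_{t-k}$ at depth $t$.

With probability at least $1/4$, the steps are all clean and the conclusion of Lemma 1 holds. In that case at least half of the nodes $x_t,\dots,x_{t+k-1}$ have their subtrees in $\mathcal Y$. Hence some $s\in[t,t+k)$ satisfies $P(G_s,\ T_{x_s}\in\mathcal Y)\ge1/8$. By Lemma 2, $P(T_{x_s}\in\mathcal Y')\ge e^{-Ck^2}$.

Whether or not the supposition holds, the window $[t-k,t+Ck)$ therefore contains an unclean step with probability at least $e^{-Ck^2}$. This proves the theorem. ∎

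## 4 Ratio-Minimin

Counting fails because it ignores how much of the frontier must be abandoned at later forks. That information is in the interior of the lookahead tree. Put $\beta=m(1-1/k)$, and define
$$S(y)=\sum_{j=0}^{k-1}\beta^{\,k-1-j}N_j(y),\qquad R(y)=\frac{S(y)}{N_{k-1}(y)},$$
with $R(y)=\infty$ if the denominator is zero. A small ratio means that the free frontier is large compared with the interior that supports it.

*Ratio-Minimin* works as follows. Among the children that begin a free path of length $k$, it moves to one with the least ratio. If there is no such child, it moves down toward any cheapest frontier node. It is therefore minimin with a particular tie-breaking rule, and it never backtracks.

The numerator and denominator can both be backed up in one depth-first traversal of the free subtree. This traversal must examine the tied paths that alpha pruning would discard.

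### 4.1 Regret of Ratio-Minimin

The analysis starts from the fact that the best child's ratio is no greater than the ratio of the totals. This is the averaging step of the method of conditional expectations [12]. A small frontier produces larger relative fluctuations, but it also produces a larger decrease in the ratio. The two effects offset each other.

**Theorem 3.** *For fixed $b$ and $p<1$ with $m=bp>1$, and all large $k$, Ratio-Minimin has regret at most $\exp(-cm^k/k)$.*

**Proof:** Put $B=\beta^{k-1}\ge m^{k-1}/e$ and $R_t=R(x_t)$. At time $t$, abbreviate $N=N_{k-1}(x_t)$ and $N'=N_k(x_t)$. Given the edges of depth at most $t+k-1$, the variable $N'$ is binomial with parameters $bN$ and $p$.

When $N\ge1$, define
$$u=\frac BN,\qquad \xi=1-\frac{N'}{mN},\qquad D_t=N\xi_+^2,$$
where $\xi_+=\max(\xi,0)$. When $N=0$, put $D_t=0$. Note that $u\le R_t$, since $S(x_t)\ge B$.

Summing over the children $v$ joined to $x_t$ by free edges gives
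$$\sum_vN_{k-1}(v)=N',\qquad \sum_vS(v)=\beta(S(x_t)-B)+N'.$$
If $N'\ge1$, the move is free, and the chosen ratio is at most the ratio of these totals. Therefore
$$R_{t+1}\le1+\Bigl(1-\frac1k\Bigr)\frac{R_t-u}{1-\xi}.\tag{4}$$

*A block of moves.* The Chernoff bound gives $P(D_t\ge x)\le e^{-x/2}$, conditionally on the edges of depth at most $t+k-1$. Hence the conditional expectation of $e^{D_t/4}$ is at most two. Call a block of $k$ moves *bad* if its values $D_t$ sum to more than $B/(20k)$. Given everything that determines its starting node, a block is bad with probability at most
$$\pi=2^k\exp\bigl(-B/(80k)\bigr).$$

Call time $s$ *safe* if $R_s\le2k$. We claim that a block that starts at a safe time and is not bad makes only free moves and ends at a safe time.

Suppose $R_t\le3k$ at some time in the block. Then $\xi_+^2=uD_t/B\le3/20$. Thus $\xi<1/2$, so $N'\ge1$ and the move is free. Using $2R_t\xi_+\le u+R_t^2\xi_+^2/u$, we obtain
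$$\frac{R_t-u}{1-\xi}\le R_t-u+2R_t\xi_+\le R_t+\frac{R_t^2D_t}{B}.$$
Substitution in (4) gives
$$R_{t+1}-k\le(1-1/k)(R_t-k)+9k^2D_t/B.$$
By induction, for $0\le j\le k$,
$$R_{s+j}\le k+(1-1/k)^jk+9k/20.$$
This is always less than $3k$, and at $j=k$ it is less than $2k$. The claim follows.

*Recovery.* Start from any time $t$ and any history. Let $g_t$ be the least cost, measured from the root, of a descendant of $x_t$ at depth $t+k-1$. With conditional probability at least $p$, a node attaining $g_t$ has a free edge to a child. In that case $g_{t+1}=g_t$, because the agent moves toward a cheapest frontier node.

Suppose this happens $k-1$ times in succession. The node $x_{t+k-1}$ has cost at least $g_t$, and it has a descendant $k-1$ levels below it of cost exactly $g_t$. The path between them is free. Hence $R_{t+k-1}\le S(x_{t+k-1})\le kb^k$.

At each subsequent move, as long as $N\ge1$, the event $\xi\le0$ has conditional probability at least a positive constant. This is because a binomial variable with fixed $p$ is at least its mean with positive probability, and that probability tends to $1/2$ as the number of trials grows. On this event, (4) gives $R_{t+1}-k\le(1-1/k)(R_t-k)$. After $\lceil k^2\ln b\rceil$ such moves the time is safe.

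Thus, from any history, a safe time occurs within $Ck^2$ moves with probability at least $e^{-Ck^2}$. The expected wait for a safe time is at most some $\tau\le e^{Ck^2}$.

*Total cost.* Wait for a safe time, then run consecutive blocks until one is bad, then wait again, and so on. The agent pays only during the waits and the bad blocks. Hence
$$E[\mathrm{cost}(n)]\le\tau+n\pi(k+\tau).$$
Since $B/k\ge cm^k/k$ grows faster than $k^2$, the theorem follows. ∎

### 4.2 Optimality of Ratio-Minimin

Can a cleverer agent remove the factor $1/k$? The probability that $m^k$ free frontier nodes all die out at the next level is $\exp(-\Theta(m^k))$. However, it is much more likely that they are thinned slightly at each of many successive levels, and no choice of moves can escape this. We make the argument precise by the standard method of changing the probability measure and bounding the relative entropy.

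**Theorem 4.** *For fixed $b$ and $p<1$ with $m=bp>1$, and all large $k$, every agent with horizon $k$ has regret at least $\exp(-Cm^k/k)$.*

**Proof:** Fix $t\ge k$, and let $F$ be the event that some step in $[t-k,t+2k)$ is unclean. It suffices to prove $P(F)\ge\exp(-Cm^k/k)$.

Choose a constant integer $d$ with $m(1-1/d)^2\ge m_0$, and put $n=k-d$. Define
$$p_i=p\Bigl(1-\frac1{k-i}\Bigr)^2\quad(0\le i<n),\qquad p_n=0.$$
The product telescopes, so for $0\le i\le n$,
$$\prod_{l<i}\frac{p_l}{p}=\frac{(k-i)^2}{k^2}.\tag{5}$$

*The new measure.* We define a law $Q$ by generating the tree level by level. Stage $i$, for $0\le i\le n$, generates the edges of depth $t+k+i$. At its start, the node $x_{t+i}$ and the number $Z_i=N_{k-1}(x_{t+i})$ are already determined. So is the cleanness of all steps before $t+i$.

At stage $i$, the $bZ_i$ edges that leave the nodes counted by $Z_i$ are made free with probability $p_i$. We call these edges *thinned*. All other edges keep probability $p$.

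The relative entropy of a Bernoulli variable of mean $p_i$ with respect to one of mean $p$ is at most $(p-p_i)^2/(p(1-p))$. For $i<n$ we have $p-p_i\le2p/(k-i)$, and $k-n=d$ is a constant. Hence the conditional relative entropy contributed by stage $i$ is at most
$$C_1\frac{Z_i}{(k-i)^2}\tag{6}$$
for a constant $C_1$. Set $K=C_1\Lambda m^k/k$.

We cancel the thinning at stage $i$, and at all later stages, in either of two cases:

- some step in $[t-k,t+i)$ was unclean;
- the quantities (6) for stages $0,\dots,i$ sum to more than $K$.

By the chain rule, the relative entropy of $Q$ with respect to $P$ is at most $K$.

*A reference tree.* Give each edge an independent uniform variable on $[0,1]$, and declare the edge free if that variable is below its probability. Use the same variables to build a reference tree. In this tree, *every* edge of depth $t+k+i$ has probability $p_i$, for $0\le i<n$, and all other edges have probability $p$. Let $W$ be the function of Lemma 1 for the reference tree.

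The two trees agree on the edges of depth at most $t$, and these determine $x_{t-k}$. Condition on them, and apply Lemma 1 to the $b^k$ descendants of $x_{t-k}$ at depth $t$. Its conclusion holds with probability at least $3/4$. We show that this conclusion forces $F$ in the $Q$-tree.

Suppose that no earlier stage has been cancelled at the start of stage $i$, and that all steps in $[t-k,t+i)$ were clean. Consider a free path of length $k-1$ from $x_{t+i}$ in the $Q$-tree. Its edges of depth less than $t+k$ are the same in both trees. Its edge of depth $t+k+l$, for $l<i$, was thinned at stage $l$, since its upper end is joined to $x_{t+l}$ by free edges. That edge is therefore also free in the reference tree.

So the whole path is free in the reference tree. By (5), the expected number of free descendants $k-1$ levels below a fixed node of depth $t+i$ in that tree is $m^{k-1}(k-i)^2/k^2$. Consequently,
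$$Z_i\le W(x_{t+i})\,m^{k-1}\frac{(k-i)^2}{k^2}.$$
The same bound holds at the earlier stages. The nodes $x_t,\dots,x_{t+i}$ form the beginning of a path covered by Lemma 1. Hence the quantities (6) through stage $i$ sum to at most
$$\frac{C_1m^{k-1}}{k^2}\sum_{l=0}^iW(x_{t+l})\le K.$$

Thus only an unclean step can cause a cancellation, and then $F$ holds. If there is no cancellation, stage $n$ makes $N_k(x_{t+n})=0$, and $F$ again holds. Therefore $Q(F)\ge3/4$.

Finally, relative entropy does not increase when we retain only the indicator of $F$. This gives
$$K\ge Q(F)\ln\frac1{P(F)}-\ln2,$$
so $P(F)\ge\exp(-\tfrac43(K+\ln2))$. Dividing by the window length $3k$ proves the theorem. ∎

## 5 Conclusions

On the Karp–Pearl tree with fixed $b$ and $p<1$, and $m=bp>1$, the best regret attainable with horizon $k$ is $\exp(-\Theta(m^k/k))$. By Theorems 3 and 4, the least horizon that permits regret $\varepsilon$ is
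$$\log_m\ln(1/\varepsilon)+\log_m\ln\ln(1/\varepsilon)+O(1).$$
Backtracking and unlimited computation can change only the additive constant.

Minimin and RTA\* with cost-independent tie-breaking need horizon $\Omega(\ln(1/\varepsilon))$, and the counting rule needs $\Omega(\sqrt{\ln(1/\varepsilon)})$. Yet these rules and Ratio-Minimin all make locally optimal moves whenever a free path is visible. The whole improvement comes from the choice among tied moves.

These comparisons are asymptotic and concern equal horizons. They do not concern equal numbers of generated nodes, since alpha pruning lets ordinary minimin reach a given horizon more cheaply. We have proved only lower bounds for the ordered and counting rules, and we have not determined the constant in the optimal exponent.
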